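\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\dW}{\mathsf d}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\begin{document}

\title[]{Calibrated Forecasting and Persuasion without Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
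An expert with a stake in a decision-maker's actions sends him probability forecasts, which he follows as long as they pass a calibration test. Jain and Perchet showed that, for a stationary ergodic process with finitely many conditional probabilities, the expert's best payoff is the value of a static persuasion problem. They left open the case of an arbitrary process. We show that, for every process on a finite state space, the best calibrated payoff is a \emph{local persuasion value}, which averages static persuasion values over windows that are short relative to the horizon. We construct a strategy that attains it. When the tolerance of the test is prescribed and there are finitely many conditional probabilities, the tolerance sets the length of the windows. Finally, one strategy that uses no knowledge of the process is calibrated against every sequence of states and earns the informed expert's payoff for every nondegenerate stationary process.
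\end{abstract}

\maketitle

\section{Introduction}

Forecasters are judged by their track records, and a long track record usually spans several different environments. An analyst who advises an investor lives through booms and slumps of unequal length. The investor can check her calibration without any model of the market: among the days on which she announced a $60\%$ chance of a rise, about $60\%$ should have seen one. If the analyst earns a commission on purchases, how much can she gain while passing this check?

\citet{JP} answer this question for a stationary ergodic process $\mu$ whose one-step conditional probabilities, or \emph{conditionals}, take finitely many values. The conditionals then have a long-run distribution $C_\mu$. Their main theorem states that the sender's maximum payoff is $\Per(C_\mu)$, the value of the static persuasion problem with prior $C_\mu$. It requires error margins that vanish slowly enough for the given process, and a large punishment for failing the test. They pose the characterization of the optimal calibrated strategy for an arbitrary process as an open problem.

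Two difficulties arise for such a process. The sender profits by pooling favorable and unfavorable periods under one forecast. Since she is tested at every date, she cannot pool periods that lie too far apart, so the empirical distribution of the conditionals can overstate her opportunities. Moreover, past conditionals may say nothing about future ones. When she assigns a forecast to an unfavorable period, she does not know whether the favorable periods needed to balance it will come.

Our main result (Theorem~\ref{thm:main}) solves the problem for every process on a finite state space. Divide the first $T$ periods into windows of length $rT$, solve the persuasion problem whose prior is the realized distribution of conditionals in each window, and take the expected average. Letting $T\to\infty$ and then $r\to0$, with a vanishing relaxation of the static problem, gives the \emph{local persuasion value}. No strategy earns more, and a calibrated strategy earns exactly this amount. Thus the first difficulty is a real constraint, while the second costs nothing. We assume neither stationarity, nor ergodicity, nor finitely many conditionals, and we weaken the condition on the punishment to one that cannot be improved. The optimal strategy adapts the tracking algorithm from wireless scheduling \citep{AZ,LM}: it computes what should have been announced in past windows and carries out those announcements with a delay.

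We next ask what happens when the receiver fixes the error margins without regard to the process. With finitely many conditionals, the margins determine the length of the windows (Theorem~\ref{thm:margins}). For margins $t^{-\alpha}$, the value is obtained from windows of length $T^{1-\alpha}$, for all but countably many $\alpha\in(0,1/2)$. For stationary processes, any margins that vanish more slowly than $t^{-1/2}$ yield the persuasion value, and this rate is sharp (Proposition~\ref{prop:sharp}).

We then remove the sender's knowledge of the process. A single strategy is calibrated against every sequence of states and earns the full persuasion value for every stationary process that satisfies a nondegeneracy condition (Theorem~\ref{thm:uninformed}). For these processes, knowing the law of the states has no long-run value. The condition cannot be dropped (Proposition~\ref{prop:baire}).

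Section~\ref{sec:model} describes the game. Section~\ref{sec:results} states the results and applies them to a market with changing regimes. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Dynamic forecasting game}\label{sec:model}

We use the model of \citet{JP} without their restrictions on the process. There is a finite set of states $\Omega$, with $|\Omega|\ge2$, and a finite set of actions $A$. The states $(\omega_t)_{t\ge1}$ have an arbitrary law $\mu\in\Delta(\Omega^\infty)$ and are not affected by play. The conditional in period $t$ is
\[
p_t:=\mu(\omega_t=\cdot\mid\omega_1,\dots,\omega_{t-1})\in\Delta(\Omega).
\]
In period $t$, the sender (she) announces a forecast $f_t\in\Delta(\Omega)$, the receiver (he) acts, and $\omega_t$ becomes public. A strategy $\sigma$ maps past forecasts and states to a lottery over forecasts.\footnote{In our constructions the sender may remember her past random draws. By Kuhn's theorem, this does not enlarge the set of outcomes.} An \emph{informed} sender may choose $\sigma$ as a function of $\mu$.

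The payoff functions $u_S,u_R:\Omega\times A\to\mathbb R$ are extended linearly to $\Delta(\Omega)\times A$. Let $\hat a(f)$ be the receiver's best response to the belief $f$. Ties are resolved in the sender's favor, and then by a fixed order. We write $\|\cdot\|$ for the Euclidean norm, $\delta_x$ for the point mass at $x$, and
\[
[T]:=\{1,\dots,T\},\qquad L:=\max_a\|u_S(\cdot,a)\|,\qquad \underline u:=\min_{\omega,a}u_S(\omega,a).
\]

\textbf{Calibration Test:} The cumulative calibration error after $T$ periods is
\[
K_T:=\sum_f\Big\|\sum_{t=1}^T\ind{f_t=f}(\delta_{\omega_t}-f)\Big\|,
\]
where $f$ ranges over the forecasts that have been used. A strategy is \emph{calibrated} if $K_T/T\to0$ almost surely. The receiver fixes error margins $\epsilon=(\epsilon_t)_{t\ge1}$ in advance.

\textbf{Pass:} The sender passes in period $1$, and she passes in period $t+1$ if $K_t\le t\epsilon_t$. In a period $t$ in which she passes, the receiver plays $\hat a(f_t)$ and she earns $u_S(\omega_t,\hat a(f_t))$.

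\textbf{Fail:} In any other period she earns $-c$, where $c>0$. Her forecast still enters the record.

Let $U_T(\sigma)$ be her expected average payoff over the first $T$ periods. Her \emph{payoff} is $\liminf_TU_T(\sigma)$, and the value of the game is
\[
\Val(\mu,\epsilon):=\sup_\sigma\liminf_{T\to\infty}U_T(\sigma).
\]
The following example shows why the timing of the conditionals matters.

\begin{example}\label{ex:spells}
Let $\Omega=A=\{0,1\}$, and identify a belief with the probability of state $1$. The receiver wants to match the state, so $\hat a(f)=1$ exactly when $f\ge1/2$. The sender earns $u_S(\omega,a)=a$. States are independent, and $p_t$ alternates between low spells, where $p_t=0.2$, and high spells, where $p_t=0.8$.

Consider a set of periods of which a share $x$ is high. By pooling high periods with equally many low ones under the forecast $1/2$, the sender can obtain action $1$ in a share $\min\{2x,1\}$ of them. Now let the $k$th spell have length $2^k$. The share of high periods in $[T]$ has lower limit $1/3$, which suggests a payoff of $2/3$. However, announcing $1/2$ for a substantial part of a low spell leads to failure before the next high spell can repair the record. We will see that the best payoff is $1/3$.
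\end{example}

We maintain two assumptions.

\begin{assumption}\label{ass:margins}
The error margins are positive and $\epsilon_t\to0$.
\end{assumption}

\begin{assumption}\label{ass:cost}
Failing is no better than the worst outcome of passing: $-c\le\underline u$.
\end{assumption}

Since $-\underline u\le L$, Assumption~\ref{ass:cost} is weaker than the condition $c>(1+\sqrt2)L$ of \citet{JP}. It cannot be weakened further. Suppose that $-c>\underline u=u_S(\omega^*,a^*)$, that the state is always $\omega^*$, and that $a^*$ is strictly dominant for the receiver. Persuasion then yields $\underline u$, while always announcing a wrong state yields $-c$.

We also use the \emph{face-value payoff}
\[
H_T(\sigma):=\frac1T\,\E\sum_{t=1}^Tu_S(\omega_t,\hat a(f_t)),
\]
which does not depend on the margins. By Assumption~\ref{ass:cost},
\begin{equation}\label{eq:face}
0\le H_T(\sigma)-U_T(\sigma)\le\frac{L+c}{T}\sum_{t=1}^{T-1}\Prob(K_t>t\epsilon_t).
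\end{equation}
The right side vanishes if the sender fails finitely often almost surely. By Markov's inequality, it also vanishes if $\E K_t=o(t\epsilon_t)$.

\section{Main results}\label{sec:results}

We first define the local persuasion value and show that it is the informed sender's maximum payoff. We then turn to prescribed margins, to the uninformed sender, and to an application.

\subsection{Persuasion problem}

Let $P$ be a Borel probability measure on $\Delta(\Omega)$. The set $\mathcal M(P)$ of its \emph{mean-preserving contractions} consists of the laws of $\E[p\mid s]$, where $p\sim P$ and $s$ is any signal. By \citet{Strassen}, $Q\in\mathcal M(P)$ if and only if $\int\phi\,dQ\le\int\phi\,dP$ for all continuous convex $\phi$. In particular, $\mathcal M(P)$ is weakly compact. We metrize weak convergence by the Wasserstein distance $\dW(P,P')$. This is the minimum of $\E\|p-p'\|$ over couplings of $P$ and $P'$, or equivalently the maximum of $\int\phi\,d(P-P')$ over $1$-Lipschitz $\phi$.

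The indirect utility $\hat u_S(f):=u_S(f,\hat a(f))$ is upper semicontinuous. For $0<\lambda<\infty$, let
\[
\hat u_\lambda(x):=\max_{f\in\Delta(\Omega)}\big\{\hat u_S(f)-\lambda\|f-x\|\big\},
\]
and let $\hat u_\infty:=\hat u_S$. This is the utility from a posterior mean $x$ when it can be misreported at a price $\lambda$ per unit of distance, in the spirit of \citet{GS}. Define
\[
\Per_\lambda(P):=\max_{Q\in\mathcal M(P)}\int\hat u_\lambda\,dQ .
\]
The usual \emph{persuasion value} is $\Per:=\Per_\infty$.

For a finite set of periods $B$, let $C_B:=|B|^{-1}\sum_{t\in B}\delta_{p_t}$ be the realized distribution of conditionals in $B$. For $\ell>0$, let $\mathcal W(T,\ell)$ be the partition of $[T]$ into consecutive \emph{windows} of length $\lceil\ell\rceil$, the last of which may be shorter. Put
\[
W_\lambda(T,\ell):=\E\sum_{B\in\mathcal W(T,\ell)}\frac{|B|}{T}\,\Per_\lambda(C_B),\qquad W:=W_\infty .
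\]

\begin{definition}\label{def:loc}
The \emph{local persuasion value} of $\mu$ is
\[
\Loc(\mu):=\inf_{\lambda<\infty,\ 0<r\le1}\ \liminf_{T\to\infty}W_\lambda(T,rT).
\]
\end{definition}

The definition involves only static problems and the law of the conditionals. Shorter windows allow less pooling, and the infimum is also the limit as $\lambda\to\infty$ and $r\to0$; see \eqref{eq:monotone}. If the conditionals take finitely many values, we may simply set $\lambda=\infty$, by Lemma~\ref{lem:static}(c). In general the relaxation is needed. With the payoffs of Example~\ref{ex:spells} and $p_t=1/2-1/(t+1)$, every window has $\Per(C_B)=0$, yet the constant forecast $1/2$ is calibrated and always induces action $1$.

\subsection{Informed sender}

Our main theorem places no restriction on the process.

\begin{theorem}\label{thm:main}
Let $\mu$ be any process.
\begin{enumerate}
\item[(i)] For all error margins, $\Val(\mu,\epsilon)\le\Loc(\mu)$. Moreover, every calibrated strategy $\sigma$ satisfies $\liminf_TH_T(\sigma)\le\Loc(\mu)$.
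\item[(ii)] There are a calibrated strategy $\sigma^\star$ and a sequence $\underline\epsilon_t\to0$ with the following property. If $\epsilon_t\ge\underline\epsilon_t$ for all large $t$, then $\sigma^\star$ fails only finitely often almost surely, and its payoff is $\Loc(\mu)$.
\end{enumerate}
Hence, for all margins that vanish slowly enough, the informed sender's maximum payoff is $\Loc(\mu)$.
\end{theorem}

When the conditionals have a long-run distribution, all windows look alike and the formula simplifies.

\begin{corollary}\label{cor:limit}
If $C_{[T]}$ converges in probability to a possibly random limit $C_\mu$, then $\Loc(\mu)=\E\,\Per(C_\mu)$. Such a limit exists for every stationary process, and it is deterministic if the process is also ergodic.
\end{corollary}

The formula in Theorem~1 of \citet{JP} is the case of a stationary ergodic process with finitely many conditionals. The corollary also covers stationary hidden Markov models and exchangeable processes. It does not cover Example~\ref{ex:spells}, but Theorem~\ref{thm:main} does. There, for small $r$, only $O(\log(1/r))$ windows of length $rT$ contain a change of spell. So $W(T,rT)$ is within $O(r\log(1/r))$ of the share of high periods, and $\Loc(\mu)=1/3$.

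The theorem rests on two lemmas. The first says that the sender cannot gain from pooling across windows that are much longer than her cumulative tolerance $\overline m_T:=\max_{t\le T}t\epsilon_t$.

\begin{lemma}\label{lem:upper}
Let $\lambda<\infty$ and $\eta>0$, and suppose that $\Delta(\Omega)$ is partitioned into $N$ Borel cells of diameter at most $\eta$. For every process, every strategy $\sigma$, and all integers $1\le\ell\le T$,
\[
U_T(\sigma)\le W_\lambda(T,\ell)+\lambda\eta+\frac{4(L+\lambda)\overline m_T+4L}{\ell}+8\lambda\sqrt{N/\ell}.
\]
\end{lemma}

The second lemma says that she can pool within shorter stretches of time without foreseeing them. Fix a deterministic partition $\mathcal B$ of $\mathbb N$ into finite intervals, called \emph{blocks}, and let $\ell_T$ be the greatest length of a block that meets $[T]$. Fix deterministic finite sets $G_1\subseteq G_2\subseteq\cdots\subseteq\Delta(\Omega)$. In each period, before forecasting, the sender has an \emph{input} $q_t\in\Delta(\Omega)$. An informed sender takes $q_t=p_t$. The \emph{type} $z_t$ of period $t$ is a point of $G_t$ nearest to $q_t$.

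A \emph{plan} for a block $B$ is a family of lotteries $(\pi_t)_{t\in B}$ over $G_{\min B}$, computed from $(q_t)_{t\in B}$ once the block has ended. Its value and its bias are
\[
v_B:=\sum_{t\in B}\sum_f\pi_t(f)\hat u_S(f),\qquad
e_B:=\sum_f\Big\|\sum_{t\in B}\pi_t(f)(q_t-f)\Big\| .
\]
The \emph{tracking strategy} keeps one queue for each type, as in \citet{AZ} and \citet{LM}.
\begin{itemize}
\item At the end of a block $B$, each $\pi_t$ with $t\in B$ is added to the queue of type $z_t$.
\item In period $t$, the sender removes the oldest lottery from the queue of type $z_t$ and calls it $\rho_t$. If this queue is empty, she sets $\rho_t=\delta_{z_t}$. She then draws $f_t$ from $\rho_t$.
\end{itemize}
The noise in the states and in her draws is recorded in the vectors $Y_T$ and $Z_T$, with components
\[
Y_T[f]:=\sum_{t\le T}\ind{f_t=f}(\delta_{\omega_t}-q_t),\qquad
Z_T[f]:=\sum_{t\le T}\big(\ind{f_t=f}-\rho_t(f)\big)(q_t-f).
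\]
We use the Hilbert norm $\|Y_T\|^2=\sum_f\|Y_T[f]\|^2$. Sums over $B\subseteq[T]$ range over the blocks completed by period $T$.

\begin{lemma}\label{lem:tracking}
Under the tracking strategy, along every path,
\begin{equation}\label{eq:trackK}
K_T\le\sqrt{|G_T|}\,\big(\|Y_T\|+\|Z_T\|\big)+\sum_{B\subseteq[T]}e_B+2\sum_{t\le T}\|q_t-z_t\|+3|G_T|\ell_T .
\end{equation}
Moreover,
\begin{equation}\label{eq:trackH}
T\,H_T\ge\E\sum_{B\subseteq[T]}v_B-2L|G_T|\ell_T-L\,\E K_T .
\end{equation}
\end{lemma}

The cost of the delay, of order $|G_T|\ell_T$, is paid once and does not accumulate from block to block.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Since $\overline m_T=o(T)$, Lemma~\ref{lem:upper} with $\ell=\lceil rT\rceil$ gives the upper bound. For the lower bound, the sender tracks plans that nearly attain $\Per_\lambda(C_B)$ in each block. The price $\lambda$ tends to infinity, so that the bias per period vanishes. The block lengths are $o(t)$ and the grids are refined slowly, so that the delay is negligible. Finally, the price and the relative length of the blocks change so slowly that, at every large horizon, the plans are asymptotically worth at least $\Loc(\mu)$.
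\end{proof}

\subsection{Prescribed error margins}

As in \citet{JP}, the margins in Theorem~\ref{thm:main}(ii) depend on the process. We now take the margins as given. Lemma~\ref{lem:upper} is effective for windows much longer than $T\epsilon_T$. With finitely many conditionals, Lemma~\ref{lem:tracking} is effective for blocks much shorter than $T\epsilon_T$. Together they identify the time scale on which the sender can pool.

\begin{theorem}\label{thm:margins}
Suppose that the conditionals of $\mu$ lie in a finite set $D$ and that $\sqrt t\,\epsilon_t\to\infty$.
\begin{enumerate}
\item[(i)] If $\epsilon_t$ is nonincreasing and $t\epsilon_t$ is nondecreasing, then
\[
\inf_{r>0}\liminf_{T\to\infty}W(T,rT\epsilon_T)\le\Val(\mu,\epsilon)\le\sup_{r>0}\liminf_{T\to\infty}W(T,rT\epsilon_T).
\]
\item[(ii)] For all but countably many $\alpha\in(0,1/2)$, the maximum payoff under the margins $\epsilon_t=t^{-\alpha}$ is $\liminf_TW(T,T^{1-\alpha})$.
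\item[(iii)] If $\mu$ is stationary, the maximum payoff is $\E\,\Per(C_\mu)$.
\end{enumerate}
\end{theorem}

Part (iii) needs no mixing condition. A fixed signaling policy is calibrated only as fast as the frequencies of the conditionals converge, which can be arbitrarily slow. The tracking strategy follows the realized frequencies and avoids this problem. The rate $t^{-1/2}$ is sharp.

\begin{proposition}\label{prop:sharp}
Let the states be independent fair coin tosses, and let $\epsilon_t\le b/\sqrt t$ for some constant $b$. Under every strategy,
\[
\liminf_{T\to\infty}\Prob(K_T>T\epsilon_T)\ge1-\Phi(\sqrt2\,b)>0,
\]
where $\Phi$ is the standard normal distribution function. In particular, if $u_S\equiv0$, then $\Val(\mu,\epsilon)<0=\Per(C_\mu)$.
\end{proposition}

\subsection{Uninformed sender}

An uninformed sender must choose her strategy without knowing $\mu$. For ergodic Markov chains, \citet[Proposition~1]{JP} show that she can secure approximately the no-disclosure payoff. They use its distance from $\Per(C_\mu)$ as a benchmark for the value of information. We show that, for stationary processes, she can typically secure the persuasion value itself.

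Call a prior $P$ \emph{regular} if every action that is a best response at some point of the convex hull of $\mathrm{Supp}(P)$ is the unique best response at some point of this set. This is the nondegeneracy condition that \citet{JP} use for mean-based receivers. For a given $P$, it holds for Lebesgue-almost every $u_R$.\footnote{It fails for the action $a$ exactly when $\max_q\min_{a'\ne a}(u_R(q,a)-u_R(q,a'))=0$, where $q$ ranges over the convex hull. Adding a constant to $u_R(\cdot,a)$ shifts this expression by the same constant.}

\begin{theorem}\label{thm:uninformed}
Let $\beta=1/(|\Omega|+1)$. There is a strategy $\sigma^\circ$, depending only on $u_S$ and $u_R$, with the following properties.
\begin{enumerate}
\item[(i)] It is calibrated, with $\E K_T=O(T^{1-\beta})$, even if nature chooses each state as a function of the past forecasts and states.
\item[(ii)] If $\mu$ is stationary, $C_\mu$ is almost surely regular, and $t^\beta\epsilon_t\to\infty$, then its payoff is $\E\,\Per(C_\mu)=\Val(\mu,\epsilon)$.
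\end{enumerate}
\end{theorem}

Here the conditionals may take infinitely many values, and neither the strategy nor the margins depend on the process. The exponent $\beta$ is the classical one for calibration alone \citep{MS}, and we do not claim that it is optimal.

\begin{proof}[Proof sketch of Theorem~\ref{thm:uninformed}]
The sender runs the tracking strategy on artificial inputs $q_t$. She chooses them by a minimax argument, so that $Y_T$ grows no faster than a martingale whatever nature does. The same argument makes the residuals $\delta_{\omega_t}-q_t$ asymptotically uncorrelated with the correction proposed by any predictor with finite memory. For a stationary process, this forces $q_t$ to approach $p_t$ on average. Regularity makes $\Per$ continuous at $C_\mu$, so the plans attain the persuasion value in the limit.
\end{proof}

Without regularity, the informed sender still attains the persuasion value by Theorem~\ref{thm:main}, but the uninformed sender may not.

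\begin{proposition}\label{prop:baire}
There is a game with two states and two actions in which no single strategy $\sigma$ is calibrated and satisfies $\liminf_TH_T(\sigma)\ge\Per(C_\mu)$ under every stationary ergodic process $\mu$.
\end{proposition}

\subsection{Application: Market regimes}

Interpret Example~\ref{ex:spells} as an analyst who is paid whenever an investor buys, in a market that alternates between slumps and booms. Let the $k$th spell now last $k^\gamma$ periods, for an integer $\gamma\ge2$. The share of boom periods converges to $1/2$, so truthful forecasts lead to a purchase half of the time. By Corollary~\ref{cor:limit}, $\Loc(\mu)=1$. Under a lenient test, the analyst induces a purchase in almost every period.

Suppose instead that the investor uses the margins $t^{-\alpha}$, with $\alpha<1/2$. Up to period $T$ there are $O(T^{1/(\gamma+1)})$ spells, each of length $O(T^{\gamma/(\gamma+1)})$. If $\alpha<1/(\gamma+1)$, the share of boom periods in every full window of length $rT^{1-\alpha}$ tends to $1/2$. If $\alpha>1/(\gamma+1)$, the windows that contain a change of regime cover only $o(T)$ periods. In both cases the bounds of Theorem~\ref{thm:margins}(i) coincide, and
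\[
\Val(\mu,\epsilon)=
\begin{cases}
1&\text{if }0<\alpha<1/(\gamma+1),\\
1/2&\text{if }1/(\gamma+1)<\alpha<1/2.
\end{cases}
\]
Truthful forecasts have $\E K_T=O(\sqrt T)$ and so earn $1/2$ in both cases. By tightening the test until its cumulative tolerance is small relative to the length of a regime, the investor therefore makes truthful forecasting optimal. By Theorem~\ref{thm:margins}(iii), the same tightening has no effect on the analyst's payoff in a stationary market with finitely many conditionals.

\section{Related Literature}\label{sec:related}

\textbf{Persuasion and Calibration:} The closest paper is \citet{JP}, from which we take the model and the link between calibration and the persuasion problem of \citet{KG}. The grouping of forecasts into cells in Lemma~\ref{lem:upper} follows the proof of their Lemma~1, and the perturbation in Lemma~\ref{lem:static}(d) follows the proof of their Proposition~3. \citet{GS} study a static sender who pays for miscalibration, and \citet{FT} characterize optimal static predictors under a budget for it. Our $\Per_\lambda$ is a penalized problem of the same kind. \citet{TZFW} learn persuasive decision-calibrated predictors from independent samples, and \citet{ZIX} study a sender who learns an unknown prior while persuading. These papers work with a single underlying distribution, whereas the process in Theorem~\ref{thm:main} need not have one.

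\medskip
\textbf{Online Optimization with Constraints:} \citet{MTY} show that, under long-run constraints, the best reward in hindsight is in general unattainable. Example~\ref{ex:spells} reflects a similar obstruction. \citet{Neely} proposes instead to compete with a planner who sees each frame in advance and must meet the constraints frame by frame. The tracking algorithm of \citet{AZ}, developed for utility maximization by \citet{LM}, competes with such benchmarks when there are finitely many types of period. The queues in Lemma~\ref{lem:tracking} and the bound on their backlog come from this literature. Our contribution is to show that a benchmark of this form is the exact value of the forecasting game, process by process, even for a sender who knows the process and may fail the test deliberately. We also identify the window length that corresponds to a given test.

\medskip
\textbf{Calibration and Universal Prediction:} \citet{FV} show that calibration requires no knowledge of the process, and \citet{SSV} extend this to countably many checking rules. The minimax step in Theorem~\ref{thm:uninformed} is the argument of \citet{Blackwell}, in the form that \citet{FH} call forecast hedging; see also the defensive forecasting of \citet{VTS}. It is known that a calibrated forecaster can match the accuracy of other predictors \citep{FH2}, and that the conditionals of a stationary process can be learned on average \citep{Algoet}. We combine these ideas with tracking, so that the strategically coarsened forecasts remain calibrated.

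\section{Conclusion}\label{sec:conclusion}

A sender who is tested for calibration at every date can pool only periods that are close together on the scale of the test. Subject to this restriction, she does as well as if she knew the distribution of conditionals in each window in advance and could commit to a signaling policy for it. This gives her maximum calibrated payoff for an arbitrary process. The role of stationarity is to make all long windows alike.

Our results for prescribed margins are less complete. When the two bounds in Theorem~\ref{thm:margins}(i) differ, we do not determine the value. For nonstationary processes with infinitely many conditionals, we determine it only for margins that vanish slowly enough. It also remains open whether an uninformed sender can attain the persuasion value under margins close to $t^{-1/2}$.

\appendix

\section{Omitted Results and Proofs}\label{sec:proofs}

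Throughout, we use that $|u_S(p,a)|\le L$, that $u_S(\cdot,a)$ is $L$-Lipschitz, and that $\Delta(\Omega)$ has diameter $\sqrt2$. We represent $Q\in\mathcal M(P)$ by a pair $(p,x)$ with $p\sim P$, $x\sim Q$, and $\E[p\mid x]=x$.

\subsection{Lemma~\ref{lem:static}}

\begin{lemma}\label{lem:static}
The static values have the following properties.
\begin{enumerate}
\item[(a)] For $0<\lambda\le\infty$, $\Per_\lambda$ is concave and takes values in $[\underline u,L]\subseteq[-L,L]$.
\item[(b)] For $\lambda<\infty$, $\Per_\lambda$ is $\lambda$-Lipschitz with respect to $\dW$. As $\lambda\to\infty$, it decreases pointwise to $\Per$. Hence $\Per$ is upper semicontinuous.
\item[(c)] Let $D\subset\Delta(\Omega)$ be finite. The restriction of $\Per$ to $\Delta(D)$ is continuous, and
\[
\kappa(\lambda):=\max_{P\in\Delta(D)}\big(\Per_\lambda(P)-\Per(P)\big)\to0\quad\text{as }\lambda\to\infty.
\]
There is a finite set $F_D\supseteq D$ such that, for every $P\in\Delta(D)$, the value $\Per(P)$ is attained by some $Q$ supported in $F_D$.
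\item[(d)] $\Per$ is continuous at every regular prior.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A mixture of contractions of two priors is a contraction of the corresponding mixture of the priors. The bounds follow from $\underline u\le\hat u_S\le\hat u_\lambda\le L$.

(b) Let $(p,x)$ be optimal for $\Per_\lambda(P)$. On the same probability space, let $p'\sim P'$ satisfy $\E\|p-p'\|=\dW(P,P')$. The law of $x':=\E[p'\mid x]$ lies in $\mathcal M(P')$, and $\E\|x-x'\|\le\dW(P,P')$. Since $\hat u_\lambda$ is $\lambda$-Lipschitz, so is $\Per_\lambda$.

A maximizer $f$ in the definition of $\hat u_\lambda(x)$ satisfies
\begin{equation}\label{eq:move}
\|f-x\|\le2L/\lambda\qquad\text{and}\qquad\hat u_S(f)\ge\hat u_\lambda(x).
\end{equation}
By upper semicontinuity, $\hat u_\lambda\downarrow\hat u_S$. Let $Q_n$ be optimal for $\Per_n(P)$, and let $Q\in\mathcal M(P)$ be the limit of a subsequence. For fixed $\lambda$ and $n\ge\lambda$, we have $\Per_n(P)\le\int\hat u_\lambda\,dQ_n$. Thus $\lim_n\Per_n(P)\le\int\hat u_\lambda\,dQ$. Letting $\lambda\to\infty$ gives $\lim_n\Per_n(P)\le\int\hat u_S\,dQ\le\Per(P)$. The reverse inequality is immediate.

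(c) If $P_n\to P$ in $\Delta(D)$, then $P_n\ge(1-\theta_n)P$ for some $\theta_n\to0$. By (a), $\Per(P_n)\ge(1-\theta_n)\Per(P)-\theta_nL$. Together with (b), this gives continuity, and Dini's theorem gives $\kappa(\lambda)\to0$.

For $a\in A$, let $\Gamma_a$ be the set of $y\in\Delta(D)$ at whose mean $a$ is a best response. This is a possibly empty polytope. Let $F_D$ consist of $D$ and the means of the vertices of all the $\Gamma_a$. Take $(p,x)$ optimal for $\Per(P)$. Whenever the event $\{\hat a(x)=a\}$ has positive probability, the law of $p$ given this event lies in $\Gamma_a$, so it is a mixture of vertices of $\Gamma_a$. This writes $P$ as a mixture of vertices. Replacing each vertex by its mean gives some $Q\in\mathcal M(P)$ supported in $F_D$. At the mean $f$ of a vertex of $\Gamma_a$, the tie-breaking rule gives $\hat u_S(f)\ge u_S(f,a)$. Therefore $\int\hat u_S\,dQ\ge\E\,u_S(p,\hat a(x))=\Per(P)$.

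(d) Let $P$ be regular and let $(p,x)$ be optimal for $\Per(P)$. Let $A_0$ be the set of actions that are best responses somewhere on the convex hull of $\mathrm{Supp}(P)$. Then $\hat a(x)\in A_0$ almost surely. Each $a\in A_0$ is the unique best response at a finite convex combination of points of the support. Replacing each of these points by $P$ conditioned on a small ball around it, we obtain a bounded probability density $\phi_a$ with respect to $P$ such that $a$ is the unique best response at $\E[p\,\phi_a(p)]$. Choose $\zeta>0$ with $\zeta\sum_{a\in A_0}\phi_a\le1$.

Fix $\theta\in(0,1)$ and define a signal $s$ as follows. With probability $1-\theta$, let $s=\hat a(x)$. Otherwise, let $s=a$ with probability $\zeta\phi_a(p)$ for each $a\in A_0$, and let $s$ be an extra symbol with the remaining probability. Then
\[
\E\big[\ind{s=a}\big(u_R(p,a)-u_R(p,a')\big)\big]>0\qquad\text{for all }a\in A_0,\ a'\ne a.
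\]
Couple $p'\sim P'$ with $p$ as in (b). If $\dW(P,P')$ is small, these finitely many strict inequalities also hold for $p'$, so that $\hat a(\E[p'\mid s=a])=a$ for all $a\in A_0$. Hence
\[
\Per(P')\ge(1-\theta)\Per(P)-\theta L-L\,\dW(P,P').
\]
As $\theta$ is arbitrary, $\Per$ is lower semicontinuous at $P$. By (b), it is continuous there.
\end{proof}

We record two consequences. Put $S_\lambda(B):=|B|\,\Per_\lambda(C_B)$ and $S_\lambda(\emptyset):=0$. By (a), $S_\lambda$ is superadditive on disjoint sets, and $\underline u|B|\le S_\lambda(B)\le L|B|$. Let $\mathcal P$ and $\mathcal P'$ be partitions of $[T]$, and let $J$ be the total size of the members of $\mathcal P'$ that are not contained in a member of $\mathcal P$. Passing to the common refinement does not increase the sum of $S_\lambda$ over $\mathcal P$, and it changes the sum over $\mathcal P'$ by at most $2LJ$. So
\begin{equation}\label{eq:compare}
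\sum_{B\in\mathcal P}S_\lambda(B)\ge\sum_{B\in\mathcal P'}S_\lambda(B)-2LJ .
\end{equation}
Since $\mathcal W(T,\ell)$ has at most $T/\lceil\ell\rceil$ interior boundaries, it follows that
\begin{equation}\label{eq:monotone}
W_\lambda(T,\ell')\le W_\lambda(T,\ell)+2L\lceil\ell'\rceil/\lceil\ell\rceil .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:upper}}

Let $g_t$ be the realized payoff in period $t$, and fix a window $B\in\mathcal W(T,\ell)$. If the sender fails throughout $B$, then $\sum_{t\in B}g_t\le\underline u|B|\le S_\lambda(B)$.

Otherwise, let $s+1$ and $s'+1$ be her first and last passing periods in $B$, and let $I=\{s+1,\dots,s'\}$, which may be empty. Both $K_s$ and $K_{s'}$ are at most $\overline m_T$, so
\begin{equation}\label{eq:window}
\sum_f\Big\|\sum_{t\in I}\ind{f_t=f}(\delta_{\omega_t}-f)\Big\|\le2\overline m_T .
\end{equation}
She fails in every period of $B\setminus I$ except $s'+1$. By Assumption~\ref{ass:cost} and \eqref{eq:window},
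\begin{equation}\label{eq:split}
\sum_{t\in B\setminus I}g_t\le S_\lambda(B\setminus I)+2L,\qquad
\sum_{t\in I}g_t\le\sum_{t\in I}u_S(\omega_t,\hat a(f_t))\le\sum_{t\in I}\hat u_S(f_t)+2L\overline m_T .
\end{equation}

Let $I_j$ be the set of $t\in I$ for which $f_t$ lies in the $j$th cell. When $I_j$ is nonempty, let $\bar f_j$ and $\bar p_j$ be the averages of $f_t$ and $p_t$ over it. For $t\in I_j$, we have $\|f_t-\bar f_j\|\le\eta$, and hence
\[
\hat u_S(f_t)\le\hat u_\lambda(\bar p_j)+\lambda\eta+\lambda\|\bar f_j-\bar p_j\|.
\]
The distribution with mass $|I_j|/|I|$ at each $\bar p_j$ lies in $\mathcal M(C_I)$, so $\sum_j|I_j|\hat u_\lambda(\bar p_j)\le S_\lambda(I)$. By \eqref{eq:window},
\[
\sum_j|I_j|\,\|\bar f_j-\bar p_j\|\le2\overline m_T+\sum_j\Big\|\sum_{t\in I_j}(\delta_{\omega_t}-p_t)\Big\| .
\]

The interval $I$ is random, so we bound the last sum by a maximum. Let $X_t\in(\mathbb R^\Omega)^N$ have as its $j$th component the sum of $\delta_{\omega_i}-p_i$ over those $i\in B$, $i\le t$, for which $f_i$ lies in the $j$th cell. By the Cauchy--Schwarz inequality, the last sum is at most $M_B:=2\sqrt N\max_{t\in B}\|X_t\|$. Given the past and $f_t$, the state $\omega_t$ has law $p_t$. So $X$ is a martingale whose increments have second moment at most $1$, and Doob's inequality gives $\E M_B\le4\sqrt{N\ell}$.

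Combining these bounds with \eqref{eq:split} and superadditivity, we obtain in all cases
\[
\sum_{t\in B}g_t\le S_\lambda(B)+\lambda\eta|B|+2(L+\lambda)\overline m_T+2L+\lambda M_B .
\]
Take expectations, sum over the at most $2T/\ell$ windows, and divide by $T$.\qed

\subsection{Proof of Lemma~\ref{lem:tracking}}

Call a period \emph{idle} if the queue of its type is empty when the period begins. Fix a type $z$ that has an idle period in $[T]$. Let $t$ be the last such period, and let $B$ be its block. Before period $t$, the queue of type $z$ has received one lottery for each period of type $z$ that precedes $B$, and all of them have been used. So the number of non-idle periods of type $z$ in $[t]$ equals the number of periods of type $z$ before $B$. The number of idle ones therefore equals the number of periods of type $z$ in $B\cap[t]$, which is at most $\ell_T$. Hence $[T]$ contains at most $|G_T|\ell_T$ idle periods.

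Let $T'\le T$ be the end of the last completed block, with $T'=0$ if there is none. Each non-idle period $t\le T$ uses the lottery of a distinct period $s\le T'$ of the same type. Consequently, the two lists
\begin{equation}\label{eq:lists}
\big((z_t,\rho_t)\big)_{t\le T}\qquad\text{and}\qquad\big((z_s,\pi_s)\big)_{s\le T'}
\end{equation}
agree up to order after at most $|G_T|\ell_T$ entries are deleted from each.

Let $\Psi(q,\pi):=(\pi(f)(q-f))_f$, and let $\|\cdot\|_1$ denote the sum over $f$ of the Euclidean norms of the components. Then $\|\Psi(q,\pi)\|_1\le\sqrt2$ and $\|\Psi(q,\pi)-\Psi(q',\pi)\|_1=\|q-q'\|$. Replace inputs by types, pass from the first list in \eqref{eq:lists} to the second, and replace types by inputs again. This gives
\[
\Big\|\sum_{t\le T}\Psi(q_t,\rho_t)\Big\|_1\le\Big\|\sum_{s\le T'}\Psi(q_s,\pi_s)\Big\|_1+2\sum_{t\le T}\|q_t-z_t\|+2\sqrt2\,|G_T|\ell_T .
\]
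The first term on the right is at most $\sum_{B\subseteq[T]}e_B$. By the definitions of $Y_T$ and $Z_T$,
\[
K_T=\Big\|Y_T+Z_T+\sum_{t\le T}\Psi(q_t,\rho_t)\Big\|_1 .
\]
Each of $Y_T$ and $Z_T$ has at most $|G_T|$ nonzero components, so \eqref{eq:trackK} follows from the Cauchy--Schwarz inequality.

For \eqref{eq:trackH}, grouping periods by forecast gives $\sum_{t\le T}u_S(\omega_t,\hat a(f_t))\ge\sum_{t\le T}\hat u_S(f_t)-LK_T$. Also, $\E\,\hat u_S(f_t)=\E\sum_f\rho_t(f)\hat u_S(f)$. Passing between the lists in \eqref{eq:lists} changes the sum of these terms by at most $2L|G_T|\ell_T$.\qed

\subsection{Lemmas~\ref{lem:noise}--\ref{lem:blocks}}

The next three lemmas control the noise, construct the plans, and choose the blocks.

\begin{lemma}\label{lem:noise}
Let $(X_t)$ be a process in a Hilbert space, adapted to $(\mathcal F_t)$, with $X_0=0$ and $\E[\|X_t\|^2\mid\mathcal F_{t-1}]\le\|X_{t-1}\|^2+b$ for a constant $b$. Then $\E\|X_T\|\le\sqrt{bT}$. Almost surely, $\|X_T\|\le\sqrt T\log T$ for all large $T$.
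\end{lemma}

\begin{proof}
For each $n$, the process $\|X_t\|^2+b(n-t)$, $0\le t\le n$, is a nonnegative supermartingale. This gives the first claim, and also $\Prob(\max_{t\le n}\|X_t\|^2\ge x)\le bn/x$. Take $n=2^k$ and $x=2^kk^{3/2}$, and apply the Borel--Cantelli lemma.
\end{proof}

The process $Z$ is always a martingale, and so is $Y$ when $q_t=p_t$. In both cases the lemma applies with $b=2$.

Call a finite set $G\subset\Delta(\Omega)$ an \emph{$\eta$-net} if, for every $f\in\Delta(\Omega)$, some $g\in G$ satisfies $\|g-f\|\le\eta$ and $\hat a(g)=\hat a(f)$. For $\eta\le1$, there is an $\eta$-net of size $O(\eta^{1-|\Omega|})$: partition $\Delta(\Omega)$ into cells of diameter at most $\eta$, and pick one point from each nonempty intersection of a cell with a set $\{\hat a=a\}$. Taking unions of $2^{-i}$-nets, we obtain, for any nonincreasing sequence $\eta_t\in(0,1]$, nested $\eta_t$-nets $G_t$ with
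\begin{equation}\label{eq:nets}
|G_t|=O\big(\eta_t^{1-|\Omega|}\big).
\end{equation}
Let $\widehat C_B:=|B|^{-1}\sum_{t\in B}\delta_{q_t}$ be the distribution of the inputs in $B$.

\begin{lemma}\label{lem:plans}
If $G_{\min B}$ is an $\eta$-net and $0<\lambda\le\infty$, there is a plan for $B$ with
\[
v_B\ge|B|\big(\Per_\lambda(\widehat C_B)-L\eta\big)\qquad\text{and}\qquad e_B\le|B|(\eta+2L/\lambda).
\]
If the inputs lie in a finite set $D$ and $G_{\min B}=F_D$, there is a plan with $v_B=|B|\,\Per(\widehat C_B)$ and $e_B=0$.
\end{lemma}

\begin{proof}
Represent an optimal contraction for $\Per_\lambda(\widehat C_B)$ by a pair $(q_\tau,x)$, where $\tau$ is uniform on $B$. By \eqref{eq:move}, or by taking $f=x$ if $\lambda=\infty$, some point $g$ of the net satisfies
\[
\|g-x\|\le\eta+2L/\lambda\qquad\text{and}\qquad\hat u_S(g)\ge\hat u_\lambda(x)-L\eta .
\]
Let $g(x)$ be the first such point in a fixed order, and let $\pi_t$ be the law of $g(x)$ given $\tau=t$. Then $v_B=|B|\,\E\,\hat u_S(g(x))$. Since $\E[q_\tau\mid x]=x$,
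\[
e_B=|B|\sum_f\big\|\E[\ind{g(x)=f}(x-f)]\big\|\le|B|\,\E\|x-g(x)\| .
\]
This proves the first claim. For the second, choose $x$ with values in $F_D$, by Lemma~\ref{lem:static}(c), and let $g(x)=x$.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $m_t\to\infty$ be positive and nondecreasing, with $m_t/t$ nonincreasing, and put
\[
w:=\inf_{\lambda<\infty,\ 0<r\le1}\ \liminf_{T\to\infty}W_\lambda(T,rm_T).
\]
There are a deterministic partition $\mathcal B$ with $\ell_T=o(m_T)$, and deterministic finite prices $\lambda_B$ that tend to infinity along the blocks, such that
\[
\liminf_{T\to\infty}\frac1T\,\E\sum_{B\subseteq[T]}S_{\lambda_B}(B)\ge w .
\]
\end{lemma}

\begin{proof}
Choose integers $T_2<T_3<\cdots$ such that, for all $T\ge T_n$,
\[
m_T\ge n^3\qquad\text{and}\qquad W_n(T,m_T/n^3)\ge w-1/n .
\]
Let $n_t=n$ for $T_n\le t<T_{n+1}$, and let $n_t=1$ for $t<T_2$. A block $B$ that starts in period $t$ is given length $\lceil m_t/n_t\rceil$ and price $\lambda_B=n_t$. For every $k\ge2$, we have $\ell_T\le1+\max\{m_{T_k},m_T/k\}$. Thus $\ell_T=o(m_T)$.

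Fix $T\ge T_2$ and write $n=n_T$. A block that starts at $t\in(T/n,T]$ has length at least
\[
\frac{m_t}{n}\ge\frac{t\,m_T}{Tn}\ge\frac{m_T}{n^2}.
\]
So at most $n^2T/m_T+1$ blocks start in this range. The windows of $\mathcal W(T,m_T/n^3)$ have length at most $\ell':=2m_T/n^3$. A window that is not contained in a block contains the first period of some block. Distinguishing whether this period is at most $T/n$, we find that such windows have total length
\[
J\le\frac Tn+\ell'+\Big(\frac{n^2T}{m_T}+1\Big)\ell'=\frac{3T}{n}+\frac{4m_T}{n^3}.
\]
Since $m_T\le m_1T$ and $n_T\to\infty$, both $J$ and $\ell_T$ are $o(T)$.

Apply \eqref{eq:compare} with $\lambda=n$ to the partition of $[T]$ induced by $\mathcal B$ and to these windows. Dropping the incomplete last block costs at most $L\ell_T$. Every remaining block has $\lambda_B\le n$, and so $S_{\lambda_B}(B)\ge S_n(B)$. Therefore
\[
\frac1T\,\E\sum_{B\subseteq[T]}S_{\lambda_B}(B)\ge w-\frac1{n_T}-\frac{2LJ+L\ell_T}{T}=w-o(1).\qedhere
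\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Assumption~\ref{ass:margins} gives $\overline m_T=o(T)$. Fix $\lambda<\infty$ and $r\in(0,1]$. Apply Lemma~\ref{lem:upper} with $\ell=\lceil rT\rceil$, let $T\to\infty$, and then let $\eta\to0$. For every strategy, this yields
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\big(U_T(\sigma)-W_\lambda(T,rT)\big)\le0 .
\end{equation}
Hence $\liminf_TU_T(\sigma)\le\liminf_TW_\lambda(T,rT)$, and we take the infimum over $\lambda$ and $r$.

If $\sigma$ is calibrated, then $\E K_t/t\to0$ by bounded convergence. The margins $\epsilon_t=(\E K_t/t)^{1/2}+1/t$ vanish and satisfy $\E K_t=o(t\epsilon_t)$. For these margins, \eqref{eq:face} gives $H_T(\sigma)-U_T(\sigma)\to0$. So \eqref{eq:upper} also holds with $H_T$ in place of $U_T$.

(ii) Take the blocks and prices of Lemma~\ref{lem:blocks} for $m_t=t$. Then $w=\Loc(\mu)$ and $\ell_T=o(T)$. By \eqref{eq:nets}, we can let $\eta_t\downarrow0$ so slowly that nested $\eta_t$-nets satisfy $|G_T|\ell_T=o(T)$ and $|G_T|=O(\sqrt T)$. Let $\sigma^\star$ be the tracking strategy with inputs $q_t=p_t$ and with the plans of Lemma~\ref{lem:plans} for $\eta=\eta_{\min B}$ and $\lambda=\lambda_B$. Define the deterministic sequence $\underline\epsilon_T$ by
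\[
T\underline\epsilon_T:=2\sqrt{|G_T|T}\log T+\sum_{B\subseteq[T]}|B|\Big(\eta_{\min B}+\frac{2L}{\lambda_B}\Big)+2\sum_{t\le T}\eta_t+3|G_T|\ell_T .
\]
Each term on the right is $o(T)$. By \eqref{eq:trackK} and Lemma~\ref{lem:noise}, almost surely $K_T\le T\underline\epsilon_T$ for all large $T$. So $\sigma^\star$ is calibrated, and it fails only finitely often under the stated margins. In particular, $\E K_T=o(T)$. By \eqref{eq:trackH} and Lemma~\ref{lem:plans},
\[
H_T(\sigma^\star)\ge\frac1T\,\E\sum_{B\subseteq[T]}S_{\lambda_B}(B)-o(1).
\]
Lemma~\ref{lem:blocks} and \eqref{eq:face} now give $\liminf_TU_T(\sigma^\star)\ge\Loc(\mu)$. Equality follows from (i).\qed

\subsection{Lemma~\ref{lem:stationary} and Proof of Corollary~\ref{cor:limit}}

\begin{lemma}\label{lem:stationary}
Let $\mu$ be stationary.
\begin{enumerate}
\item[(a)] There is a random distribution $C_\mu$, deterministic if $\mu$ is ergodic, such that $\E\,\dW(C_B,C_\mu)\to0$ as $|B|\to\infty$, uniformly over intervals $B$.
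\item[(b)] For every $\theta>0$, there are $k\ge1$ and a map $\varphi$ from $\Omega^k$ to the rational points of $\Delta(\Omega)$ such that $\limsup_t\E\|p_t-\varphi(\omega_{t-k},\dots,\omega_{t-1})\|\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the process to all integer dates. For $0\le k\le\infty$, let $p^k_t$ be the law of $\omega_t$ given the preceding $k$ states, so that $p_t=p_t^{t-1}$. By stationarity, $\chi_k:=\E\|p^k_t-p^\infty_t\|$ does not depend on $t$. By martingale convergence, $\chi_k\to0$. Part (b) follows from $\E\|p_t-p^k_t\|\le\chi_{t-1}+\chi_k$ and a rational approximation of $p^k_t$.

The sequence $(p^\infty_t)$ is stationary, and it is ergodic if $\mu$ is. Apply the ergodic theorem to a countable dense family of continuous functions on $\Delta(\Omega)$. The empirical distributions of $(p^\infty_t)$ then converge almost surely to a shift-invariant random distribution $C_\mu$, which is deterministic in the ergodic case. By shift invariance, $\E\,\dW(|B|^{-1}\sum_{t\in B}\delta_{p^\infty_t},C_\mu)$ depends only on the length of the interval $B$, and it tends to zero. Replacing $p^\infty_t$ by $p_t$ changes it by at most $|B|^{-1}\sum_{t\in B}\chi_{t-1}$, which tends to zero uniformly as $|B|\to\infty$.
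\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
For $B=\{s+1,\dots,s'\}\subseteq[T]$, the dual formula for $\dW$ gives
\[
|B|\,\dW(C_B,C_\mu)\le s'\,\dW(C_{[s']},C_\mu)+s\,\dW(C_{[s]},C_\mu),
\]
where the last term is zero if $s=0$. The expectation of the right side is $o(T)$, uniformly in $s<s'\le T$. There are at most $1/r+1$ windows of length $\lceil rT\rceil$, so Lemma~\ref{lem:static}(b) yields
\begin{equation}\label{eq:Wlimit}
W_\lambda(T,rT)\to\E\,\Per_\lambda(C_\mu)\qquad\text{for all }\lambda<\infty,\ 0<r\le1.
\end{equation}
Now let $\lambda\to\infty$ and use monotone convergence. The claim about stationary processes follows from Lemma~\ref{lem:stationary}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margins}}

Write $m_t=t\epsilon_t$. For a partition with $\ell_T=o(m_T)$, consider the tracking strategy with $G_t=F_D$, inputs $q_t=p_t$, and the unbiased plans of Lemma~\ref{lem:plans}. Here $z_t=q_t$, so \eqref{eq:trackK} and Lemma~\ref{lem:noise} give $\E K_T=O(\sqrt T+\ell_T)=o(m_T)$. By \eqref{eq:face} and \eqref{eq:trackH}, this strategy satisfies
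\begin{equation}\label{eq:finite}
U_T\ge\frac1T\,\E\sum_{B\subseteq[T]}S_\infty(B)-o(1).
\end{equation}

(i) Use the partition of Lemma~\ref{lem:blocks}. We have $S_\infty(B)\ge S_{\lambda_B}(B)-|B|\kappa(\lambda_B)$, and $\kappa(\lambda_B)\to0$. So \eqref{eq:finite} gives a payoff of at least $w$. Since $W_\lambda\ge W$, this proves the lower bound.

For the upper bound, note that $\overline m_T=m_T$. Apply Lemma~\ref{lem:upper} with $\ell=\lceil rm_T\rceil$, which tends to infinity and is at most $T$ for large $T$. For every strategy,
\[
\liminf_{T\to\infty}U_T(\sigma)\le\liminf_{T\to\infty}W(T,rm_T)+\kappa(\lambda)+\lambda\eta+\frac{4(L+\lambda)}{r}.
\]
Bound the first term on the right by its supremum over $r$. Then let $\eta\to0$, $r\to\infty$, and $\lambda\to\infty$, in this order.

(ii) Let $V(\alpha):=\liminf_TW(T,T^{1-\alpha})$. By \eqref{eq:monotone}, for $0<\alpha_1<\alpha<\alpha_2<1$ and every $r>0$,
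\[
V(\alpha_2)\le\liminf_{T\to\infty}W(T,rT^{1-\alpha})\le V(\alpha_1).
\]
So $V$ is nonincreasing and has at most countably many discontinuities. At every continuity point in $(0,1/2)$, both bounds in (i) equal $V(\alpha)$, and the strategy constructed in (i) attains this value.

(iii) Let the $k$th block have length $k$. Then $\ell_T=O(\sqrt T)=o(m_T)$. By Lemma~\ref{lem:stationary}(a) and the uniform continuity of $\Per$ on $\Delta(D)$, we have $\E\,\Per(C_B)\to\E\,\Per(C_\mu)$ along the blocks. So \eqref{eq:finite} gives a payoff of at least $\E\,\Per(C_\mu)$. No strategy does better, by Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:limit}.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Identify $\Omega$ with $\{0,1\}$ and each forecast with the probability of state $1$. Let $s_t=1$ if $f_t\le1/2$, and $s_t=-1$ otherwise. Since $s_t$ is a function of $f_t$ and $s_t(1/2-f_t)\ge0$,
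\[
K_T=\sqrt2\sum_f\Big|\sum_{t\le T}\ind{f_t=f}(\omega_t-f)\Big|\ge\sqrt2\sum_{t\le T}s_t(\omega_t-f_t)\ge\sqrt2\sum_{t\le T}s_t(\omega_t-1/2).
\]
Under every strategy, the variables $s_t(\omega_t-1/2)$ are independent and uniform on $\{-1/2,1/2\}$. By the central limit theorem, the right side exceeds $b\sqrt T$ with probability tending to $1-\Phi(\sqrt2\,b)$. If $u_S\equiv0$, every strategy therefore has payoff at most $-c(1-\Phi(\sqrt2\,b))$.\qed

\subsection{Proof of Theorem~\ref{thm:uninformed}}

\emph{The strategy.} Let $\eta_t=t^{-\beta}$. By \eqref{eq:nets}, there are nested $\eta_t$-nets with $|G_t|=O(t^{1-2\beta})$. A block that starts in period $t$ has length $\lceil t^\beta\rceil$. The sender uses the tracking strategy with the plans of Lemma~\ref{lem:plans} for $\eta=\eta_{\min B}$ and $\lambda=\infty$. It remains to choose the inputs.

Enumerate as $\varphi^1,\varphi^2,\dots$ all maps from some $\Omega^k$, $k\ge1$, to the rational points of $\Delta(\Omega)$. Let $\varphi^j_t$ be the value of $\varphi^j$ at the $k$ states preceding period $t$, or the uniform distribution if $t\le k$. Define
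\[
R_T[j]:=2^{-j}\sum_{t\le T}\langle\varphi^j_t-q_t,\ \delta_{\omega_t}-q_t\rangle,\qquad X_T:=(Y_T,R_T).
\]
The process $X$ takes values in a Hilbert space of square-summable sequences, and $\|X_t-X_{t-1}\|^2\le2+4\sum_{j\ge1}4^{-j}\le4$.

Let $\mathcal F_{t-1}$ be generated by the inputs, forecasts, and states before period $t$. Given $\mathcal F_{t-1}$, the sender knows the lottery $\rho^q$ that the tracking strategy would use if the next input were $q$. Put
\[
\xi(q):=\sum_f\rho^q(f)\,Y_{t-1}[f]+\sum_{j\ge1}2^{-j}R_{t-1}[j]\,(\varphi^j_t-q)\in\mathbb R^\Omega .
\]
Since $\|Y_{t-1}[f]\|\le\sqrt2\,t$ and $|R_{t-1}[j]|\le2^{1-j}t$, we have $\|\xi(q)\|\le3t$. If the input is $q$ and the state is $\omega$, the expectation of $\langle X_{t-1},X_t-X_{t-1}\rangle$ over the draw of $f_t$ is $\langle\xi(q),\delta_\omega-q\rangle$.

Let $\Lambda_t\subset\Delta(\Omega)$ be a finite set that contains a point within distance $1/(3t)$ of every belief. For each $y\in\Delta(\Omega)$, some $q\in\Lambda_t$ satisfies $\langle\xi(q),y-q\rangle\le1$. By the minimax theorem for finite games, there is a lottery $\nu_t$ on $\Lambda_t$ with
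\[
\sum_{q\in\Lambda_t}\nu_t(q)\langle\xi(q),\delta_\omega-q\rangle\le1\qquad\text{for every }\omega\in\Omega .
\]
The sender draws $q_t$ from $\nu_t$. This defines $\sigma^\circ$.

(i) Given $\mathcal F_{t-1}$, the state $\omega_t$ is independent of $(q_t,f_t)$. Hence
\[
\E[\|X_t\|^2\mid\mathcal F_{t-1}]\le\|X_{t-1}\|^2+6,
\]
and Lemma~\ref{lem:noise} applies to $X$ as well as to $Z$. Both $\sqrt{|G_T|T}$ and $|G_T|\ell_T$ are $O(T^{1-\beta})$. So are $\sum_{t\le T}\eta_t$ and $\sum_{B\subseteq[T]}|B|\eta_{\min B}$, the latter because $\max B\le2\min B$. By \eqref{eq:trackK}, $\E K_T=O(T^{1-\beta})$, and almost surely $K_T=O(T^{1-\beta}\log T)$.

(ii) Under $\mu$, we have $\E[\delta_{\omega_t}\mid\mathcal F_{t-1},q_t]=p_t$. So, for every $j$,
\[
\E\sum_{t\le T}\langle\varphi^j_t-q_t,\ p_t-q_t\rangle=2^j\,\E R_T[j]\le2^j\sqrt{6T}.
\]
Moreover,
\[
\|p_t-q_t\|^2\le\langle\varphi^j_t-q_t,\ p_t-q_t\rangle+\sqrt2\,\|p_t-\varphi^j_t\| .
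\]
Together with Lemma~\ref{lem:stationary}(b), these bounds give $T^{-1}\sum_{t\le T}\E\|p_t-q_t\|^2\to0$. Since $|B|\,\dW(\widehat C_B,C_B)\le\sum_{t\in B}\|p_t-q_t\|$ and the block lengths tend to infinity, Lemma~\ref{lem:stationary}(a) yields
\[
\frac1T\sum_{B\subseteq[T]}|B|\,\E\,\dW(\widehat C_B,C_\mu)\to0 .
\]

Draw a block $B_T\subseteq[T]$, independently of play, with probability proportional to its length. The completed blocks cover $T-o(T)$ periods, so the last display shows that $\dW(\widehat C_{B_T},C_\mu)\to0$ in probability. By Lemma~\ref{lem:static}(d), $\Per$ is almost surely continuous at $C_\mu$. As it is bounded, $\E\,\Per(\widehat C_{B_T})\to\E\,\Per(C_\mu)$. Lemma~\ref{lem:plans} and \eqref{eq:trackH} then give $\liminf_TH_T(\sigma^\circ)\ge\E\,\Per(C_\mu)$.

Finally, $\E K_t=o(t\epsilon_t)$ by (i), so the same bound holds for $U_T$ by \eqref{eq:face}. Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:limit} show that no strategy earns more.\qed

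\subsection{Proof of Proposition~\ref{prop:baire}}

Let $\Omega=A=\{0,1\}$, $u_S(\omega,a)=a$, and $u_R(\omega,a)=-a(1-\omega)$. The receiver plays $1$ only when he is certain of state $1$. Thus $\Per(P)=P(\{\delta_1\})$.

Let $\mathcal E$ be the set of stationary ergodic processes, with the weak topology. It is the set of extreme points of the compact, convex, metrizable set of stationary processes. It is therefore a $G_\delta$ subset of that set, and hence a Polish space.

Suppose that $\sigma$ has the stated properties. By \eqref{eq:upper} for $H_T$, \eqref{eq:Wlimit}, and Lemma~\ref{lem:static}(b), we also have $\limsup_TH_T(\sigma)\le\Per(C_\mu)$. So $H_T(\sigma)$ converges to $h(\mu):=\Per(C_\mu)$ for every $\mu\in\mathcal E$. Since $\sigma$ is fixed, $H_T(\sigma)$ is a linear function of the law of the first $T$ states, and so it is continuous in $\mu$. By Baire's theorem on pointwise limits of continuous functions, the continuity points of $h$ are dense in $\mathcal E$.

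Two families are dense in $\mathcal E$. The first consists of the periodic sequences with a uniformly random phase \citep{Partha}. For these, the past eventually determines the next state, so $h(\mu)=\mu(\omega_1=1)$. The second consists of the stationary Markov chains of finite order in which both states have positive probability after every history. To see that it is dense, mix a given stationary process with a small weight on fair coin tosses, and take the chain of order $k$ with the same law for $k+1$ consecutive states. For these chains, $h(\mu)=0$.

Hence $h$ is discontinuous at every point of the nonempty open set $\{\mu\in\mathcal E:\mu(\omega_1=1)>0\}$. This is a contradiction.\qed

\end{document}
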